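# Which Rewards Keep a Coalition Stable When Joining and Inviting Are Costly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhao proposed weighted permission Shapley values to reward players who enlarge a coalition by inviting their neighbours. In their model, joining and inviting are free. We attach costs to both and let several monotone projects share one network. A mechanism is *stable* if there is always a pure Nash equilibrium in which no free action is withheld. Consider mechanisms that are efficient, anonymous and positive on the members of unanimity games. On forests, we prove that the stable ones are exactly the permission Shapley values with depth-dependent weights. On directed acyclic graphs, they are exactly the disjunctive permission Shapley values in which all invited players have the same weight. For query networks with arbitrary monotone invitation costs, a positive split of a prize along a chain has a stable, anonymous and local extension if and only if each intermediary receives one fixed multiple of the requester's share. The winning split of the DARPA red balloon challenge has no such extension, even when each invitation has its own fixed price.

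## 1 Introduction

Many collective tasks are staffed by word of mouth. A few people start a project and recruit their friends, who then recruit theirs. The team that won the DARPA red balloon challenge encouraged this by paying half of each prize to the finder, a quarter to the finder's inviter, and so on [12].

Zhang and Zhao [15] placed such schemes in cooperative game theory. They call a mechanism *diffusion incentive compatible* (DIC) if withholding invitations never pays. On forests, they achieve DIC by applying a weighted Shapley value [7] to the game restricted by a permission structure [3, 4]. The weights may be any positive function of depth, and exponential weights give the red balloon scheme.

In practice, joining takes time and inviting takes effort. A player then compares what an action earns with what it costs, and what it earns depends on who else is present. DIC controls only the sign of these earnings. Under a DIC mechanism, one player may want to join only if a second does, while the second wants to join only if the first does not. *We ask which mechanisms guarantee that the formation of the coalition has an equilibrium, whatever the costs are.*

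We call a mechanism *stable* if every network, finite list of monotone projects and profile of monotone costs admits a pure Nash equilibrium in which no free action is withheld. At zero cost, this amounts to DIC with non-negative rewards. Our results are as follows.

- **Forests.** An efficient, anonymous and positive mechanism is stable if and only if it belongs to the family of Zhang and Zhao (Theorem 3.9). Additivity, the treatment of null players and the permission structure are all consequences.
- **Query networks.** Suppose that only invitations are costly and that each project is a prize held by one player. Among positive splits of a prize along a chain, we determine those with a stable, anonymous and local extension to directed acyclic graphs (DAGs). They all pay the intermediaries equally. The red balloon split is excluded even for additive costs (Theorem 4.2).
- **DAGs.** Under the same axioms as on forests, a single parameter survives: the weight of an invited player relative to an initial one. Permissions must be disjunctive (Theorem 5.2).

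There are two closely related lines of work. Monderer and Shapley [10] showed that the Shapley value is the only efficient solution whose participation games have an exact potential. Slikker et al. [14] proved a weighted counterpart for link formation. These results assume a potential, whereas we assume only that an equilibrium exists.

Chen et al. [2], Marden and Wierman [9] and, most generally, Gopalakrishnan et al. [5] showed that equilibrium existence forces generalized weighted Shapley values in resource selection games. We borrow their idea of replicating resources to create best-response cycles. Their games are not available here, because their players choose which resources to use, while all our projects share one coalition. Our mechanisms also observe who invited whom, so a player's weight may change with the actions of others. This is what separates forests from DAGs.

For existence we use the potential of Hart and Mas-Colell [6], in an integral form that goes back to Owen [11]. Equal division along a referral chain was proposed on fairness grounds by Rahwan et al. [13]. Competition among recruiters, with free invitations, was studied by Babaioff et al. [1].

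Section 2 sets up the model. Section 3 treats forests, Section 4 query networks, and Section 5 DAGs.

## 2 The Model

A *network* is a finite DAG $G=(N,E)$, with players drawn from an infinite universe. Its *initial players* are those without incoming edges. Player $i$ can invite the set $\theta_i$ of her out-neighbours. In a *forest*, every player has at most one incoming edge, and $d_i$ denotes the depth of $i$.

We write $G-i$ for the network obtained by deleting $i$ together with everyone who can no longer be reached from the remaining initial players of $G$. Player $i$ *controls* $k$ if $k\notin G-i$. We write $G+z$ for $G$ with a new isolated player $z$, and $G+Z$ when a set $Z$ of such players is added.

A *game* is a monotone function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Games are restricted to smaller player sets without change of notation, and $v(H)$ is the value of the player set of a network $H$. We often use
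$$u_T(S)=\mathbb I(T\subseteq S),\qquad o_{ik}(S)=\mathbb I(S\cap\{i,k\}\neq\emptyset).$$

**Definition 2.1.** A **mechanism** assigns rewards $\phi(G,v)\in\mathbb R^N$ to every network $G$ in its domain and every game $v$ on $N$. We put $\phi_i(G,v)=0$ for $i\notin G$. The mechanism is

- **efficient** if $\sum_i\phi_i(G,v)=v(G)$;
- **anonymous** if it commutes with renaming the players;
- **positive** if $\phi_i(G,u_T)>0$ whenever $i\in T\subseteq N$.

The domain consists of either all forests or all DAGs. A mechanism sees only the network that has formed and the game restricted to it.

**Definition 2.2.** Let $\alpha_G(S)$ be the set of players reachable from an initial player by a path contained in $S$. Let $v^G(S)=v(\alpha_G(S))$, and expand $v^G=\sum_{T\ne\emptyset}\delta_Tu_T$. For positive weights $\omega$, the **weighted permission Shapley value** is
$$\varphi^\omega_i(G,v)=\sum_{T\ni i}\delta_T\,\frac{\omega(i)}{\omega(T)},\qquad\text{where }\omega(T)=\sum_{k\in T}\omega(k).$$

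On forests this is the value of [15]. On DAGs it is the disjunctive case of that value, in which one inviter's permission suffices.

We now add costs. An *invitation game* consists of a network $G$, a finite list of games called *projects* (repetitions are allowed), and a non-decreasing cost function $c_i:2^{\theta_i}\to\mathbb R_{\ge0}$ for each player. The joining cost is $c_i(\emptyset)$. Costs are *additive* if $c_i(X)=c_i(\emptyset)+\sum_{j\in X}c_{ij}$.

Each player either *declines* or chooses a set $X\subseteq\theta_i$ to invite. Given a profile $\sigma$, delete the declining players and the unsent invitations. The part that is reachable from the remaining initial players of $G$ is the network $G(\sigma)$. Each project is paid separately. A player in $G(\sigma)$ has utility
$$\sum_v\phi_i(G(\sigma),v)-c_i(\sigma_i),$$
where $v$ ranges over the projects. Every other player has utility $0$.

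As with DIC, we assume that players do not withhold what is free.

**Definition 2.3.** Declining is **generous** if $c_i(\emptyset)>0$. A set $X$ is **generous** if every strict superset of $X$ in $\theta_i$ costs strictly more. An **equilibrium** is a profile of generous actions from which no player has a profitable deviation of any kind. A mechanism is **stable** if every invitation game in its domain has an equilibrium.

**Lemma 2.4.** *A stable mechanism pays non-negative rewards and is DIC: withholding invitations never raises a player's reward. If it is also efficient, it pays nothing in the zero game.*

*Proof.* With zero costs, the only generous profile has everyone joining and inviting all neighbours. This profile must therefore be a Nash equilibrium for every network and every single project. Deviating to declining gives non-negativity, and deviating to a smaller set gives DIC. Non-negative rewards that sum to zero all vanish. ∎

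## 3 Stability in a Forest

We begin with a small instance on the network used in [15].

**Example 3.1.** Let $G$ have the edges $1\to3$ and $2\to4$, and let the only project be $v=576\,o_{14}+816\,u_{\{3,4\}}$. Joining costs $577$ for player 1 and $335$ for player 4. Everything else is free.

### 3.1 Diffusion Incentives are not Enough

**Proposition 3.2.** *There is an efficient, anonymous, positive and DIC mechanism on forests that is linear in the game and is not stable.*

*Proof.* Average the two weighted permission Shapley values with $\omega(i)=1$ and $\omega(i)=d_i+1$. Both have the listed properties (see Theorem 3.3), and averaging preserves them. In Example 3.1,
$$v^G=576\,(u_{\{1\}}+u_{\{2,4\}}-u_{\{1,2,4\}})+816\,u_{\{1,2,3,4\}}.$$
By joining, player 1 receives $578$ if player 4 joins and $576$ otherwise. Player 4 receives $334$ if player 1 joins and $336$ otherwise. So player 1 wants to copy player 4's decision, and player 4 wants the opposite of player 1's. There is no equilibrium. ∎

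### 3.2 Weighted Permission Shapley Values are Stable

**Theorem 3.3.** *The value $\varphi^\omega$ is efficient, anonymous, positive and stable in each of the following cases:*

1. *on forests, with $\omega(i)=f(d_i)$ for a positive function $f$;*
2. *on DAGs, with weight $1$ for initial players and a common weight $\beta>0$ for all others.*

*Proof.* Efficiency and anonymity are immediate. In both cases, a player has the same weight in every network $G(\sigma)$ that contains her.

Let the random set $S_t$ contain each player $i$ of a network $H$ independently with probability $e^{-\omega(i)t}$. With $\delta_T$ the coefficients of $v^H$, put
$$\Phi^\omega(H,v)=\sum_T\frac{\delta_T}{\omega(T)}=\int_0^\infty\mathbb E\,v(\alpha_H(S_t))\,dt.$$
The integral shows that $\Phi^\omega$ does not decrease when more players join or more invitations are sent. On coalitions without $i$, the game $v^H$ is $v^{H-i}$ with null players added. Hence
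$$\varphi_i^\omega(H,v)=\omega(i)\,[\Phi^\omega(H,v)-\Phi^\omega(H-i,v)].\tag{1}$$
For $i\in T$ we have $\Phi^\omega(H-i,u_T)=0<\Phi^\omega(H,u_T)$, which proves positivity.

Given an invitation game, let declining cost $0$ and define
$$\Psi(\sigma)=\sum_v\Phi^\omega(G(\sigma),v)-\sum_{i\in N}\frac{c_i(\sigma_i)}{\omega(i)}.$$
Among the maximizers of $\Psi$, choose one with the largest total number of non-declining players and chosen invitations. Its actions are generous, because enlarging an action at no cost does not lower $\Psi$.

Whether $i$ is invited does not depend on her own action. If she is neither initial nor invited, her utility is always $0$. Otherwise, $G(\sigma)-i$ is independent of her action, so by (1) her utility is $\omega(i)\Psi(\sigma)$ plus a term that she cannot affect. Thus the chosen profile is an equilibrium. ∎

### 3.3 Testing a Mechanism with Switches

For the converse, we restrict a few players to two actions each. A *switch* of player $i$ has the action $\theta_i$ as its *on* position. Its *off* position is either declining or $\theta_i\setminus F$ for a fixed non-empty $F\subseteq\theta_i$.

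To *price* the switch at $\tau>0$, set $c_i\equiv\tau$ in the first case and $c_i(X)=\tau\,\mathbb I(X\cap F\ne\emptyset)$ in the second. The two positions are then her only generous actions. These costs are additive unless $|F|>1$. Players without a switch get zero costs, so they join and invite everyone.

Suppose that $i$ and $k$ have switches, and that each is initial or invited in all four profiles. A player's *gain* is the increase in her reward from switching on. The *interaction vector* of a project is $(\Delta_i,\Delta_k)$, where $\Delta_i$ is the gain of $i$ when $k$ is on minus her gain when $k$ is off, and $\Delta_k$ is defined symmetrically.

**Lemma 3.4.** *Fix a network and two switches. Under a stable mechanism, no finite sum of interaction vectors has coordinates of strictly opposite signs.*

*Proof.* Otherwise, run the corresponding projects together and price each switch strictly between its owner's two gains. The prices are positive, since gains are non-negative by Lemma 2.4. One player now wants to match the other's position, and the other wants to differ. There is no equilibrium. ∎

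**Lemma 3.5.** *Suppose that no finite sum of elements of $K\subseteq\mathbb R^2$ has coordinates of strictly opposite signs. If $K$ contains a vector $p$ with two positive coordinates and a vector $q$ with a negative coordinate, then $K\subseteq\mathbb Rp$.*

*Proof.* By scaling and continuity, the hypothesis extends to the convex cone generated by $K$. Rescale the axes so that $p=(1,1)$. If $q_1\ne q_2$, then $q+tp$ has opposite signs for some $t\ge0$. So $q$ is a negative multiple of $p$. For every $y\in K$, the cone now contains $y+tp$ for all real $t$, which forces $y_1=y_2$. ∎

### 3.4 No Other Mechanism is Stable

Fix an efficient, anonymous and positive mechanism that is stable for additive costs. The next three lemmas hold on either domain. We first recover weights by comparing each player with an isolated outsider.

**Lemma 3.6.** *There are numbers $\lambda_i(G)>0$, invariant under renaming, such that for all $i\in G$, all $z\notin G$ and all games $v$ on $G+z$,*
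$$\phi_i(G+z,v)-\phi_i(G,v)=\lambda_i(G)\,[\phi_z(G+z,v)-\phi_z(G-i+z,v)].\tag{2}$$
*Moreover, $\lambda_i(G+y)=\lambda_i(G)$ and $\lambda_y(G+y)=1$ for every new player $y$.*

*Proof.* Define
$$\lambda_i(G)=\frac{\phi_i(G+z,u_{\{i,z\}})}{\phi_z(G+z,u_{\{i,z\}})}.$$
This number is positive, and by anonymity it does not depend on $z$. We prove (2), together with $\phi_z(G+z,u_{\{z\}})=1$, by induction on $|N|$. For the empty network, the second claim is efficiency.

Give $i$ and $z$ switches whose off position is declining. Then $\Delta_i$ is the left side of (2), and $\Delta_z$ is the bracket on the right. For $u_{\{i,z\}}$ both are positive, with ratio $\lambda_i(G)$.

For $o_{iz}$, the induction hypothesis gives $\Delta_z=\phi_z(G+z,o_{iz})-1$. If this is not negative, then $z$ receives the whole unit, and so $\Delta_i=-\phi_i(G,u_{\{i\}})<0$. In either case, Lemmas 3.4 and 3.5 give (2).

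Summing (2) over $i$ and using efficiency, we get
$$\phi_z(G+z,v)+\sum_{i\in G}\lambda_i(G)\,[\phi_z(G+z,v)-\phi_z(G-i+z,v)]=v(G+z)-v(G).\tag{3}$$
For $v=u_{\{z\}}$ this yields $\phi_z(G+z,v)=1$ and completes the induction.

If $z$ is a null player of $v$, then (3) gives $\phi_z(G+z,v)=0$ by induction. By (2), adding an isolated null player therefore changes no reward. Since $y$ is null in $u_{\{i,z\}}$, we obtain $\lambda_i(G+y)=\lambda_i(G)$. Exchanging $y$ and $z$ shows that $\lambda_y(G+y)=1$. ∎

The weights may still depend on the entire network, but they already determine the mechanism. Let $(G_t)_{t\ge0}$ be the Markov chain that starts at $G$ and jumps from $H$ to $H-i$ at rate $\lambda_i(H)$, until the network is empty. Put
$$\Phi(G,v)=\int_0^\infty\mathbb E\,v(G_t)\,dt.$$
By Lemma 3.6, added isolated players leave independently at rate $1$ and do not affect the rest of the chain.

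**Lemma 3.7.** *For all $G$, $v$ and $i\in G$, we have $\phi_i(G,v)=\lambda_i(G)\,[\Phi(G,v)-\Phi(G-i,v)]$.*

*Proof.* Denote the right side by $\psi_i(G,v)$. Conditioning on the first jump gives
$$\sum_{i\in G}\lambda_i(G)\,[\Phi(G,v)-\Phi(G-i,v)]=v(G),\tag{4}$$
so $\psi$ is efficient. Subtract (4) for $G$ from (4) for $G+z$. The result says that $\Phi(G+z,v)-\Phi(G,v)$ satisfies the recursion (3). That recursion has a unique solution, so this difference equals $\phi_z(G+z,v)$. Substituting in (2),
$$\phi_i(G+z,v)-\psi_i(G+z,v)=\phi_i(G,v)-\psi_i(G,v).$$
Thus the error $\phi_i-\psi_i$ is unchanged by adding isolated players, however the game is extended to them.

Add a set $Z$ of $m$ isolated players. Extend $v$ to a game $v'$ by giving the value $v(G)$ to every coalition that meets $Z$. The chains started at $G+Z$ and at $G-i+Z$ have the same value until all of $Z$ has left. Hence
$$\psi_i(G+Z,v')=\lambda_i(G)\int_0^\infty(1-e^{-t})^m\,\big[\mathbb E\,v(G_t)-\mathbb E\,v((G-i)_t)\big]\,dt.$$
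This tends to $0$ as $m\to\infty$, by dominated convergence. Since $\phi_i(G+Z,v')\ge0$, the error $\phi_i(G,v)-\psi_i(G,v)$ is non-negative. The errors sum to zero by efficiency, so they all vanish. ∎

**Lemma 3.8.** *For distinct $i,k\in G$, we have $\lambda_i(G)=\lambda_i(G-k)$ if*

*(a) neither of $i$ and $k$ controls the other, or*

*(b) $i$ is the only inviter of $k$.*

*Proof.* Add a set $Z$ of $m$ isolated players, and replace a game $v$ by $\hat v(S)=v(S\setminus Z)\,u_Z(S)$. Then
$$m\,\Phi(H+Z,\hat v)=\int_0^\infty me^{-mt}\,\mathbb E\,v(H_t)\,dt\longrightarrow v(H).$$
By Lemma 3.7, $m\,\phi_i(H+Z,\hat v)$ converges to
$$\mu_i(H,v)=\lambda_i(H)\,[v(H)-v(H-i)].$$
Having strictly opposite signs is an open condition. So the conclusion of Lemma 3.4 holds for the interaction vectors of $\mu$, which we now compute.

(a) Give $i$ and $k$ switches whose off position is declining. The games $u_{\{i,k\}}$, $o_{ik}$ and $u_{\{i\}}$ have the respective vectors
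$$(\lambda_i(G),\lambda_k(G)),\qquad(-\lambda_i(G-k),-\lambda_k(G-i)),\qquad(\lambda_i(G)-\lambda_i(G-k),\,0).$$
By Lemma 3.5, the third is a multiple of the first. It is therefore zero.

(b) Add an isolated player $y$ whose off position is declining, and let the off position of $i$ withhold the invitation of $k$. The game $u_{\{k,y\}}$ has the vector $(\Delta_i,\Delta_y)=(\lambda_i(G),1)$. The game $o_{ky}$ has $\Delta_y=-1$. The game $u_{\{i,y\}}$ has the vector $(\lambda_i(G)-\lambda_i(G-k),0)$, which vanishes by Lemma 3.5. ∎

**Theorem 3.9.** *A mechanism on forests is efficient, anonymous, positive and stable if and only if it is a weighted permission Shapley value with $\omega(i)=f(d_i)$ for a positive function $f$. The same holds if stability is required only for additive costs.*

*Proof.* "⇐" is Theorem 3.3.

"⇒": Fix $i\in G$. Delete her children one at a time, using Lemma 3.8(b). Then delete the remaining players outside her ancestral path, using Lemma 3.8(a). No step changes $\lambda_i$, and what remains is a path of length $d_i$. By anonymity, $\lambda_i(G)=f(d_i)$ for a positive function $f$.

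Take $\omega(i)=f(d_i)$. By (1) and efficiency, $\Phi^\omega$ satisfies the recursion (4). Both $\Phi^\omega$ and $\Phi$ vanish on the empty network, so they are equal. Lemma 3.7 and (1) now give $\phi=\varphi^\omega$. ∎

## 4 The Only Stable Splits in Query Networks

The argument above uses joining costs and complementary players. A query network [8, 15] has neither: each project is a unit prize $u_{\{j\}}$ for reaching a *holder* $j$. We show that competing routes are enough to restrict the rewards.

A *query game* is an invitation game on a DAG in which all projects have this form, joining is free and nobody declines. Different projects may have different holders.

**Definition 4.1.** A **query mechanism** anonymously divides the prize into non-negative shares whenever the holder is reached, and pays nothing otherwise. It must be **local**: it pays only the holder and her ancestors, and depends only on the network they induce. Its **split** $x(k,n)$ is the share of the player at depth $k$ on a path with the holder at depth $n$. It is **stable** if every query game has an equilibrium.

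Following [15], we consider *positive splits*, for which $x(k,n)>0$ and $\sum_{k=0}^nx(k,n)=1$. The red balloon split has $x(0,n)=2^{-n}$ and $x(k,n)=2^{k-n-1}$ for $k\ge1$.

DIC alone does not obstruct extending this split to DAGs. One can pay the expected shares along a uniformly random shortest path to the holder. Extra invitations by $i$ preserve her depth, cannot lengthen that path, and cannot make it less likely to contain her. Stability is much more demanding.

**Theorem 4.2.** *Let $x$ be a positive split.*

1. *It is the split of a stable query mechanism if and only if there is $\beta>0$ such that*
$$x(k,n)=\beta\,x(0,n)\qquad\text{for all }1\le k<n.$$
2. *If it is the split of a query mechanism that is stable for additive costs, then $x(2,n)=\dots=x(n-2,n)$ for all $n\ge4$.*

*In particular, no query mechanism with the red balloon split is stable, even for additive costs.*

We prove the two necessity statements together, and call them the *general case* and the *additive case*. Put $\kappa=1$ in the former and $\kappa=2$ in the latter. Fix a query mechanism with split $x$ that is stable in the relevant sense. As in Lemma 2.4, it is DIC.

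A *route system* $T$ is a forest in which some non-initial players are marked. The marked players invite one additional player, the holder. Let $r_p(T)$ be the reward of $p$, which is $0$ if nobody is marked. Write $T+W$ for the disjoint union of two route systems with a common holder.

A *cut* $(p,F)$ is a non-empty set $F$ of invitations of $p$, viewed as a switch. Withholding them gives the route system $T-F$. In the additive case, we allow only cuts consisting of a single edge that does not lead to the holder.

**Lemma 4.3.** *There is a positive function $f$ with $f(0)=1$ such that:*

*(a) cuts of players $p,p'$ in different trees of a route system satisfy $\Delta_p/f(d_p)=\Delta_{p'}/f(d_{p'})$;*

*(b) $x(k,n)=f(k)\,x(0,n)$ whenever $k\le n-\kappa$.*

*Proof.* Call a route system with two such cuts a *test*. Let $K(d,d')$ consist of the finite sums of interaction vectors of tests whose players have depths $d$ and $d'$.

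*Step 1: $K(d,d')$ contains a vector with two negative coordinates.* Choose $n\ge2$ with $d,d'\le n-\kappa$. Take $m$ paths of length $n$ that share only the holder, and let $\eta_k(m)$ be the reward of a player at depth $k<n$. Then $\eta_k(1)=x(k,n)$, and $\eta_k(m)\le1/m$ by anonymity. Cuts on two different paths have the vector
$$\big(\eta_d(m)-\eta_d(m-1),\ \eta_{d'}(m)-\eta_{d'}(m-1)\big).$$
Summing over $m\ge2$ shows that
$$-(x(d,n),x(d',n))\ \text{lies in the closure of }K(d,d').\tag{5}$$
The claim follows because $x$ is positive.

*Step 2: a cycle condition.* Take indices modulo 3. Suppose that $(-a_l,-b_{l+1})\in K(d_l,d_{l+1})$ for $l=1,2,3$, with all $a_l,b_l>0$. We claim that $a_1a_2a_3=b_1b_2b_3$.

Otherwise, after reversing the cyclic order if necessary, $a_1a_2a_3>b_1b_2b_3$. There are then positive integers $M_l$ with $M_la_l>M_{l-1}b_l$ for every $l$. Multiplying the $l$-th vector by $M_l$, we may assume that $a_l>b_l$.

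Take three disjoint paths from initial players to players $p_l$ at depths $d_l$. In the additive case, extend each path by one edge. For every test contributing to the $l$-th vector, attach a fresh copy with its own holder and project. In this copy, identify the paths to the two cutting players with the paths to $p_l$ and $p_{l+1}$. In the additive case, also identify the cut edges with the extra edges. Tests without marked players contribute nothing and are omitted.

Let the switch of $p_l$ consist of all her cut edges, and let $\xi_l\in\{0,1\}$ be its position. In the additive case this switch is a single edge. By locality, each project pays exactly as in its test. So the gain of $p_l$ is
$$g_l-a_l\xi_{l+1}-b_l\xi_{l-1}$$
for a constant $g_l$, and $g_l\ge a_l$ by DIC. Price her switch strictly between $g_l-a_l$ and $g_l-b_l$. An equilibrium must then satisfy $\xi_l=1-\xi_{l+1}$ for all three $l$, which is impossible.

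*Step 3.* Fix two of the vectors in Step 2 and vary the third. This shows that all vectors of $K(d,d')$ with two negative coordinates have the same ratio $\rho(d,d')$ of first to second coordinate. Any other vector of $K(d,d')$ becomes negative after adding a large multiple of a negative one, so it lies on the same line.

Put $f(d)=\rho(d,0)$. Step 2 and the identity $\rho(d',d)=1/\rho(d,d')$ give $f(0)=1$ and $\rho(d,d')=f(d)/f(d')$. This proves (a), and (5) gives (b). ∎

Next we compare a player with her own initial ancestor.

**Lemma 4.4.** *Let the route system $T$ be a single tree with root $s$. In the additive case, assume that $s$ has one child. Let $(p,F)$ be a cut with $p\ne s$, and put $T'=T-F$. Then*
$$r_p(T)-r_p(T')=f(d_p)\,[r_s(T)-r_s(T')].$$

*Proof.* For a route system $W$, define
$$D(W)=r_p(T+W)-r_p(T'+W)-f(d_p)\,[r_s(T+W)-r_s(T'+W)].$$
By locality, adding an isolated initial player to $W$ does not change $D$. Suppose instead that $W^+$ is obtained by adding a leaf, marked or not, below some $z\in W$. Put
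$$g(X)=\frac{r_z(X+W^+)-r_z(X+W)}{f(d_z)}.$$

Apply Lemma 4.3(a) to the new edge and the cut $(p,F)$. It shows that passing from $W$ to $W^+$ changes $r_p(T+W)-r_p(T'+W)$ by $f(d_p)[g(T)-g(T')]$. Apply it next to the new edge and the cut consisting of all invitations of $s$. For $X\in\{T,T'\}$, it shows that $r_s(X+W)$ changes by $g(X)-g(\emptyset)$. Hence $D(W^+)=D(W)$.

Every route system can be built by these two operations, so $D$ is constant. Let $W$ consist of $m$ copies of $T$ and $m$ copies of $T'$. By anonymity, all four rewards in $D(W)$ are at most $1/(m+1)$. Letting $m\to\infty$ gives $D(\emptyset)=0$. ∎

Finally, we let one player choose the depth of another.

**Lemma 4.5.** *The function $f$ is constant on $\{\kappa,\kappa+1,\dots\}$.*

*Proof.* Suppose that $f(d_1)>f(d_2)$ for some $d_1,d_2\ge\kappa$.

*The network.* Join an initial player $s$ to a player $i$ by two internally disjoint paths, of lengths $d_1$ and $d_2$. Player $i$ has one neighbour $i^+$, who invites two holders $h_1$ and $h_2$. The edge $i\to i^+$ is the switch of $i$.

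For $l=1,2$, let $y_l=s$ in the general case, and let $y_l$ be the successor of $s$ on path $l$ in the additive case. Add $m$ new internally disjoint paths from $y_l$ to $h_l$, each as long as the route from $y_l$ to $h_l$ through path $l$ and $i^+$. Let $A_l$ be the set of invitations of $s$ that lie on path $l$ or on these new paths. In the additive case, $A_l$ is a single edge. Run $M_l$ copies of the project with holder $h_l$.

*The cycle.* Assume for now that $s$ chooses either $A_1$ or $A_2$. Under $A_l$, let $B_l$ be the increase in the reward of $s$ when $i$ switches on. The ancestors of each holder form a single tree, in which $i$ has depth $d_l$. By Lemma 4.4, the gain of $i$ is $f(d_l)B_l$. Moreover,
$$B_1=M_2\,x(0,d_1+2)+M_1\varepsilon_1(m),\qquad B_2=M_1\,x(0,d_2+2)+M_2\varepsilon_2(m).$$
Here $\varepsilon_l(m)$ is the increase in the share of $s$ when the number of parallel paths from $y_l$ to $h_l$ grows from $m$ to $m+1$. These increments are non-negative by Lemma 4.4, and their sum over $m$ is at most $1$. So $\varepsilon_l(m)\to0$.

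We can therefore choose $M_1,M_2$, and then $m$, such that
$$1<B_2/B_1<f(d_1)/f(d_2).$$
Price the switch of $i$ strictly between $f(d_2)B_2$ and $f(d_1)B_1$. She then wants to be on under $A_1$ and off under $A_2$.

For $s$, the reward advantage of $A_2$ over $A_1$ rises by $B_2-B_1>0$ when $i$ switches on. Choose a real number $\tau$ strictly between its two values, and make $A_2$ cost $\tau$ more than $A_1$. Then $s$ prefers $A_2$ when $i$ is on and $A_1$ when $i$ is off. None of the four profiles is an equilibrium.

*Excluding other actions in the general case.* Choose $t_1,t_2\ge0$ with $t_2-t_1=\tau$ and $\min(t_1,t_2)=0$. Charge $t_l$ for every non-empty subset of $A_l$. For sets meeting both $A_1$ and $A_2$, charge a constant larger than $t_1+t_2+M_1+M_2$. Only $A_1$ and $A_2$ can then be generous best responses.

*Excluding other actions in the additive case.* Let $\pi(q)$ be the share of an initial player who is joined to a holder by $q$ parallel paths of length two. The sequence $\pi$ is bounded, is non-decreasing by DIC, and has $\pi(0)=0<\pi(1)$. It is therefore not convex, and there are $q\ge0$ and $t>0$ with
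$$\pi(q+2)-\pi(q+1)<t<\pi(q+1)-\pi(q).$$
Give $s$ another $q$ children, whom she invites for free. Let them, $y_1$ and $y_2$ invite a new holder, whose project is run $L$ times. By locality, the earlier projects are unaffected. Price $A_1$ at $Lt$ and $A_2$ at $Lt+\tau$. For large $L$, both prices are positive, and every generous best response of $s$ uses exactly one of these two edges.

In both cases there is no equilibrium, contradicting stability. ∎

*Proof of Theorem 4.2.* Both necessity statements follow from Lemmas 4.3(b) and 4.5. The red balloon split violates the second, since $x(2,5)=1/16$ and $x(3,5)=1/8$.

For sufficiency, give initial players weight $1$ and all others weight $\beta$. Let $\Pi(H,j)$ be the maximum of $x(0,n)$ over the lengths $n$ of paths from an initial player to $j$ in $H$, with $\Pi(H,j)=0$ if $j\notin H$. When $j$ is reached, pay each $i\ne j$
$$\omega(i)\,[\Pi(H,j)-\Pi(H-i,j)]\ge0,$$
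and pay the remainder to $j$.

Fix a maximizing path, of length $n$. Players off this path receive nothing. Its players other than $j$ receive at most $\sum_{k<n}x(k,n)<1$ in total, so the remainder is positive. The rule is anonymous and local, and its split is $x$.

The function $\Pi$ does not decrease when invitations are added. The holder's own invitations affect neither $\Pi(\cdot,j)$ nor her reward from that project. The equilibrium argument of Theorem 3.3 therefore applies with $\Pi$ in place of $\Phi^\omega$. ∎

## 5 From Forests to General Networks

We return to arbitrary monotone projects. In a DAG, one player's action can change the depth of another.

### 5.1 Depth Weights Fail

**Example 5.1.** Let $i$ and $s$ be initial players, with edges $i\to j$ and $s\to a\to j$, and let $v=o_{ij}$. Use the red balloon weights $\max\{1,2^{d-1}\}$, where $d$ is the distance from the initial players. Whether or not $i$ invites $j$, the restricted game is
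$$u_{\{i\}}+u_{\{s,a,j\}}-u_{\{i,s,a,j\}}.$$
If she invites $j$, all weights are $1$ and she receives $3/4$. If she does not, $j$ has weight $2$ and she receives $4/5$.

This mechanism fails even at zero cost. Hence the assertion in [15, Section 5.2] that non-decreasing depth weights give DIC on DAGs does not hold as stated. None of our results relies on it.

### 5.2 Only One Weight Survives

**Theorem 5.2.** *A mechanism on DAGs is efficient, anonymous, positive and stable if and only if it is the value of Definition 2.2 with weight $1$ for initial players and a common weight $\beta>0$ for all others. The same holds if stability is required only when invitations are free and joining is costly.*

*Proof.* "⇐" is Theorem 3.3.

"⇒": The proofs of Lemmas 3.6, 3.7 and 3.8(a) use only joining costs, so these lemmas apply. Fix $i\in G$. Form $G^+$ by adding an initial player $y$ who invites every non-initial player of $G$. Neither of $y$ and $i$ controls the other, and $G^+-y=G$. Hence $\lambda_i(G)=\lambda_i(G^+)$.

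While $y$ is present, no player of $G$ controls another. By Lemma 3.8(a), we can delete all players except $i$ and $y$, one at a time, without changing $\lambda_i$.

If $i$ is initial, two isolated players remain, and $\lambda_i(G)=1$ by Lemma 3.6. Otherwise the single edge $y\to i$ remains, so by anonymity $\lambda_i(G)$ is a constant $\beta$. As in Theorem 3.9, the recursion (4) gives $\Phi=\Phi^\omega$, and Lemma 3.7 gives $\phi=\varphi^\omega$. ∎

Zhang and Zhao call a mechanism *$\gamma$-structurally fair* if every player receives at least $\gamma$ times the reward of each player she invites. On forests, suitable depth weights achieve any $\gamma>0$ [15, Theorem 3.10], and these mechanisms are stable. On DAGs the two requirements conflict.

**Corollary 5.3.** *No efficient, anonymous, positive and stable mechanism on DAGs is $\gamma$-structurally fair for any $\gamma>0$.*

*Proof.* Take the edges $s\to i\to j$ and $s\to j$, with $v=u_{\{j\}}$. Then $v^G=u_{\{s,j\}}$. By Theorem 5.2, player $j$ receives $\beta/(1+\beta)>0$, while her inviter $i$ receives nothing. ∎

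## 6 Conclusion

Among efficient, anonymous and positive mechanisms, stability under costs characterizes the family of Zhang and Zhao on forests. On DAGs, it removes the freedom to weight invited players by depth. In query networks, invitation costs alone rule out every anonymous local extension of the red balloon split.

These results concern simultaneous decisions and a requirement stronger than DIC, so they do not characterize DIC itself. Three questions are left open: which mechanisms are stable without positivity, whether the first and last intermediaries can be paid differently under additive costs, and what changes when invitations are made sequentially.
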